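# Causal Network Discovery from the Cells That Survive: Confounded Latent Linear DAGs under Unknown Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Gene perturbation screens measure only the cells that survive. We study the latent linear Gaussian DAG model for interventional counts when the errors are correlated and survival is an arbitrary unknown function of expression. Selection can make mean contrasts fit any causal order perfectly. We show that the causal coefficients are nevertheless identifiable, through the edges that the graph lacks. With generic environment-specific error covariances, it suffices that every gene is nonadjacent to five others. With mean shifts and a common covariance, all acyclic orientations of a skeleton are generically identifiable, as the sparsest fit, if and only if its complement is 2-edge-connected. For a known graph we give an exact matching criterion. For bounded degree we give an estimator that is consistent under every fitness function.

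## 1 Introduction

Perturb-seq experiments knock down genes one at a time and record expression in single cells. Zhang and Li (2026) model the counts as Poisson measurements of a latent linear Gaussian directed acyclic graph (DAG) with correlated errors. They identify the DAG from shifts in the latent means, and apply their estimator, PLNi, to the essential-gene screen of Replogle et al. (2022).

Knocking down an essential gene kills cells, and which cells die depends on their expression. The means of the survivors therefore mix regulation with fitness. Can the DAG be identified from the survivors alone, when neither the confounding nor the fitness function is known?

The usual tools each handle one of these obstacles. Mean contrasts are unaffected by confounding but distorted by selection. Density ratios between environments are unaffected by selection but distorted by confounding. We show how to overcome both when every gene is Gaussian and confounded.

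**Our contribution.** First, we determine exactly what selection preserves. Without a restriction on the graph, even the causal order is lost.

Second, we show that a linear number of missing edges restores identification. The threshold is $2p$ missing edges for $p$ genes with environment-specific covariances, and $p$ with a common covariance. In the second case we obtain necessary and sufficient graphical conditions.

Third, we construct a consistent estimator whose graph search takes polynomial time at bounded degree. It converges at the parametric rate under log-quadratic fitness.

**Related work.** Luo et al. (2025, 2026) and Hou, Park and Li (2026) study interventional discovery under both selection and latent variables. Their results are nonparametric and rest on separation in graphs augmented with intervention indicators. If all pairs of genes are confounded and all genes affect survival, any two vertices of such a graph are joined by an inducing path. There are then no separations, whatever the DAG. Our results cover this case and identify the coefficients. Dai et al. (2025a) treat selection that precedes intervention, and Dai et al. (2025b) derive observational rank constraints under selection.

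The invariance of odds ratios under selection is classical (Prentice and Pyke, 1979; Didelez et al., 2010), and Lemma 3.1 is its Gaussian form. Buchholz et al. (2023) use Gaussian density ratios for causal representation learning. Dettling et al. (2023) also reduce identifiability to a graph-restricted linear matrix equation, for Lyapunov models. Our conditions for known and unknown graphs parallel rigidity and redundant rigidity (Hendrickson, 1992).

**Organization.** Sections 2 and 3 give the model and the identification results. Sections 4 and 5 treat estimation, and Section 6 discusses limitations. Proofs are in the Supplementary Materials.

## 2 Statistical Model for Perturb-seq Data under Selection

We begin with notation. Let $p\ge3$. For a directed graph $H$ on $[p]$, let $|H|$ be its number of edges. Let $\mathcal M_H$ be the space of matrices $M$ with $M_{ji}=0$ unless $i=j$ or $i\to j$ in $H$. The *complement* $\bar H$ is the undirected graph of nonadjacent pairs. Put $\operatorname{sk}(M)=M-M^\top$ and $\mathcal A(M)=I-\operatorname{diag}(M)^{-1}M$. *Generic* means outside a Lebesgue-null set, with the graph held fixed.

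Before selection, expression follows the model of Zhang and Li (2026). Environment $0$ is the control, and environment $m\in[p]$ targets gene $m$:

$$Z^{(m)}=(A+e_m\delta_m^\top)Z^{(m)}+\eta+\alpha_me_m+\varepsilon^{(m)},\qquad \varepsilon^{(m)}\sim\mathcal N(0,\Sigma_e^{(m)}).\tag{1}$$

Here $e_0=0$, the graph $G$ of $A$ is a DAG, $\delta_m$ is supported on the parents of $m$, and $\Sigma_e^{(m)}\succ0$. This includes mean shifts, coefficient shifts and hard interventions.

Let $\mu_m$, $K_m$ and $\varphi_m$ be the mean, precision matrix and density of $Z^{(m)}$, and let $B=(I-A)^{-1}$. The mean contrasts are

$$\Delta=[\mu_1-\mu_0,\dots,\mu_p-\mu_0]=B\operatorname{diag}(\gamma),\qquad\gamma_m=\alpha_m+\delta_m^\top\mu_m.$$

We assume that every $\gamma_m\ne0$. Then $W=\Delta^{-1}$ lies in $\mathcal M_G$, and $A=\mathcal A(W)$.

We add a selection step. Among sequenced cells, latent expression has law

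$$P^w_m(dz)\propto w(z)\varphi_m(z)\,dz.\tag{2}$$

The *fitness* $w\ge0$ is any unknown measurable function for which these integrals are positive and finite. It may encode death, proliferation or hard truncation. Guide-specific toxicity cancels in the normalization.

Given $Z\sim P_m^w$, the counts $X_j$ are independent $\operatorname{Poisson}(S_je^{Z_j})$. The size factors $S_j\ge s_0>0$ are known and independent of $Z$.

We call $A'$ *compatible* if some parameter of this model with coefficient matrix $A'$, together with some fitness, gives the same count distributions in all environments. Competing parameters may always have arbitrary environment-specific covariances.

## 3 Identification of the DAG Under Selection and Confounding

**Lemma 3.1.** *A second parameter reproduces the count distributions, for a suitable fitness $w'$, if and only if there are a symmetric matrix $Q$ and a vector $q$ with*

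$$K_m'=K_m+Q,\qquad K'_m\mu'_m=K_m\mu_m+q\qquad(m=0,\dots,p).\tag{3}$$

*In that case $w'\propto w\varphi_0/\varphi_0'$ almost everywhere.*

Thus compatibility does not depend on $w$, and the results below hold for all fitness functions simultaneously.

### 3.1 Environment-specific covariances

Let $\mathcal G_1$ be the class of DAGs whose complement has minimum degree at least $3$ and more than $2p$ edges. It contains every DAG of maximum degree at most $p-6$.

**Theorem 3.2.**

*(i) Fix any $A,\eta,\alpha,\delta$, and let $(\Sigma_e^{(0)},\dots,\Sigma_e^{(p)})$ be generic. Every compatible parameter whose graph lies in $\mathcal G_1$ has $Q=0$ and $q=0$. Hence it has $A'=A$, the same unselected laws, and $w'\propto w$.*

*(ii) Suppose $p\ge6$ and $|\bar G|<2p$. For generic parameters with $\delta=0$, some $A'\ne A$ in $\mathcal M_G$ is compatible.*

Part (i) holds for every $A$, so it needs no faithfulness condition. It also makes the assumption refutable: if $G\notin\mathcal G_1$, no graph in $\mathcal G_1$ fits the data.

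### 3.2 A common covariance

Suppose from now on that $\delta=0$ and $\Sigma_e^{(m)}=\Sigma_e$ for all $m$. This natural submodel is a null set, so Theorem 3.2 does not cover it. Write $K$ for the common precision matrix and $D=\operatorname{diag}(\alpha)$. The log density ratio of $P_m^w$ to $P_0^w$ is affine, and its slope is column $m$ of

$$\Theta=K\Delta=(I-A)^\top\Sigma_e^{-1}D.$$

The unknown covariance scrambles $I-A$, but the product $\Theta W=K$ must be symmetric. This turns out to be the only information available, apart from positivity.

**Proposition 3.3.**

*(i) $A'$ is compatible if and only if $A'=\mathcal A(M)$ for some $M$ with acyclic off-diagonal support such that $MB\Sigma_e$ is symmetric positive definite.*

*(ii) Suppose all principal minors of $\Theta$ are nonzero, as holds generically. For every ordering of the genes there is a fitness $w(z)=\exp(-z^\top Qz/2)$, with $Q\succ0$, under which the survivors follow (1) exactly, with a DAG in that order.*

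By (ii), PLNi can converge to a graph in any order, with no lack of fit. By (i), identification is a question about the linear spaces

$$\mathcal K_H(A,\Sigma_e)=\{M\in\mathcal M_H:\operatorname{sk}(MB\Sigma_e)=0\}.$$

A *layering* of $G$ is an ordered partition of the nodes into $r\ge1$ nonempty blocks with no edge from a later block to an earlier one. Let $c$ be the number of nonadjacent pairs whose ends lie in different blocks. Define

$$\operatorname{def}(G)=\max_{\text{layerings}}(r-1-c).$$

**Theorem 3.4 (Known graph).** *For all $(A,\Sigma_e)$ we have $\dim\mathcal K_G\ge1+\operatorname{def}(G)$, with equality generically. Generically, $A$ is the only compatible matrix in $\mathcal M_G$ if $\operatorname{def}(G)=0$, and there is a continuum of them otherwise.*

The proof computes $\operatorname{def}(G)$ by one bipartite matching.

Let $\mathcal G_2$ be the class of DAGs whose complement is 2-edge-connected, meaning that it stays connected after any one edge is deleted.

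**Theorem 3.5 (Unknown graph).**

*(i) Let $G$ be any DAG and $(A,\Sigma_e)$ generic. Every compatible matrix whose graph lies in $\mathcal G_2$ equals $A$. The same holds for generic $(A,\Psi,U)$ in the factor model $\Sigma_e=\Psi+UU^\top$, where $\Psi$ is diagonal and $U$ has any fixed number $k\ge2$ of columns.*

*(ii) If $G\in\mathcal G_2$, then for generic $(A,\Sigma_e)$ every other compatible matrix has more edges than $A$.*

*(iii) If $G$ has a layering with $r\ge2$ and $c<r$, then the conclusion of (ii) fails on a set of positive measure.*

*Consequently, the conclusion of (ii) holds for all acyclic orientations of a skeleton if and only if the complement of that skeleton is 2-edge-connected.*

The layering into singletons shows that at least $p$ missing edges are necessary. Exactly $p$ suffice when they form a Hamiltonian cycle. Part (i) includes the two-factor confounding in the simulations of Zhang and Li (2026).

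**Remark 3.1.** Genericity in $A$ cannot be dropped from Theorem 3.5. Suppose $\Omega=\Sigma_e^{-1}$ has no zero entry, and take the chain with $A_{k+1,k}=\Omega_{kp}/\Omega_{k+1,p}$. Then $e_p^\top B\Sigma_e\propto e_p^\top$. For small $t$, the matrix $M=I-A+te_pe_p^\top$ gives a compatible chain whose last coefficient is divided by $1+t$.

## 4 Estimation of the Causal Coefficient Matrix and DAG Recovery

We work in the setting of Section 3.2, with $n$ independent cells per environment. Suppose $G$ has maximum degree at most $d$, where $1\le d\le p/2-1$.

We first estimate $\Theta$. If $\log w$ is quadratic, as in Gaussian stabilizing selection, the survivors are $\mathcal N(\tilde\mu_m,\tilde\Sigma)$ and $\Theta=\tilde\Sigma^{-1}[\tilde\mu_m-\tilde\mu_0]_{m\in[p]}$. We then substitute sample means in

$$\mathbb E\frac{X_j}{S_j}=e^{\tilde\mu_{mj}+\tilde\Sigma_{jj}/2},\qquad \mathbb E\frac{X_j(X_k-1\{j=k\})}{S_jS_k}=e^{\tilde\Sigma_{jk}}\,\mathbb E\frac{X_j}{S_j}\,\mathbb E\frac{X_k}{S_k}.\tag{4}$$

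For general $w$ we use the Poisson identity

$$\mathbb E\prod_j(1-u_j/S_j)^{X_j}=\int \exp\Big(-\sum_ju_je^{z_j}\Big)\,dP_m^w(z),\qquad u\in[0,s_0]^p.\tag{5}$$

Let $\widehat P_m$ be a law on $\mathbb R^p$ that minimizes, to within $1/n$, the $L^2(du)$ distance between the right side and the sample version of the left side. Take $\widehat\theta_m$, column $m$ of $\widehat\Theta$, from the minimizer over $(\theta,\kappa)$ of

$$\int e^{-\|z\|^2}\log(1+e^{-\theta^\top z-\kappa})\,d\widehat P_m+\int e^{-\|z\|^2}\log(1+e^{\theta^\top z+\kappa})\,d\widehat P_0.\tag{6}$$

To recover the graph, put $N=\Theta^{-\top}=B\Sigma_eD^{-1}$, so that $WN$ is symmetric. The idea is to solve this symmetry equation on a small ancestral set and then extend the solution one row at a time.

**Algorithm 1.** *Input:* $\widehat N=\widehat\Theta^{-\top}$, the degree bound $d$, and a threshold $\tau$.

1. **Seed.** For every set $J$ of $2d+2$ nodes and every DAG on $J$ of maximum degree at most $d$, find the unit-norm $M_{JJ}$ supported on that DAG which minimizes $\|\operatorname{sk}(M_{JJ}\widehat N_{JJ})\|_F$. Set $M_{J,J^c}=0$.
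2. **Extend.** For each $j\notin J$, choose the row $M_{j\cdot}$, with at most $d+1$ nonzero entries, that minimizes $\|M_{j\cdot}\widehat N_{\cdot J}-(M_{JJ}\widehat N_{Jj})^\top\|$.
3. **Screen.** Threshold $\mathcal A(M)$ at $\tau$. Keep its graph if it is a DAG of maximum degree at most $d$.
4. **Select.** Minimize $\|\operatorname{sk}(M\widehat N)\|_F$ over the kept graphs $H$ and unit-norm $M\in\mathcal M_H$.

*Output:* $\widehat A=\mathcal A(M)$ and its graph $\widehat G$ after thresholding at $\tau$.

Undefined candidates are discarded, and the output is zero if none remains. For fixed $d$ there are $O(p^{2d+2})$ seeds, and the algorithm runs in polynomial time.

## 5 Theoretical Properties

**Theorem 5.1 (Estimation and graph recovery).** *Let $(A,\Sigma_e)$ be generic, and let $\tau>0$ be smaller than every nonzero $|A_{ji}|$. There are $\epsilon_0,C>0$, depending on the parameters, such that $\|\widehat\Theta-\Theta\|_F\le\epsilon_0$ implies*

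$$\widehat G=G,\qquad\|\widehat A-A\|_{\max}\le C\|\widehat\Theta-\Theta\|_F.$$

*Moreover, as $n\to\infty$ with $p$ fixed:*

*(i) for every $w$, the estimator based on (6) satisfies $\widehat A\to A$ in probability and $P(\widehat G=G)\to1$;*

*(ii) for log-quadratic $w$, the estimator based on (4) satisfies $\widehat A-A=O_P(n^{-1/2})$, and $P(\widehat G\ne G)=O(n^{-k})$ for every $k$.*

The log-quadratic case includes the fitness functions of Proposition 3.3(ii). On the same data that lead PLNi to an arbitrary order, Algorithm 1 recovers $G$.

## 6 Discussion

Selection and confounding together remove all information about causal order from a complete DAG, yet a linear number of missing edges restores the whole coefficient matrix.

Several cases remain open. Our criterion for an unknown graph is exact for skeletons, but not for each individual orientation. A common error covariance combined with $\delta\ne0$ is covered by neither identification theorem. We assume that fitness depends on confounders only through the measured genes. Finally, our estimator requires a common covariance, its guarantees are for fixed $p$, and we have not evaluated it numerically.

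## Supplementary Materials

We repeatedly use one fact. If a matrix depends polynomially on parameters and has rank $k$ at one point, then it has rank at least $k$ generically. Note that $B$ is polynomial in $A$. We also use standard dimension theory for semialgebraic sets (Bochnak et al., 1998, Chapter 2).

### A Proof of Lemma 3.1

By (5) and uniqueness of Laplace transforms, the counts determine $P_m^w$. Suppose $w\varphi_m\propto w'\varphi_m'$ almost everywhere for each $m$. On the set $\{w>0\}$, which has positive measure, the polynomial

$$\log(\varphi_m/\varphi_m')-\log(\varphi_0/\varphi_0')$$

is constant almost everywhere. It is therefore constant everywhere, which is (3). Conversely, under (3) the fitness $w'=w\varphi_0/\varphi'_0$ satisfies $w'\varphi_m'\propto w\varphi_m$ for all $m$. ∎

### B Proof of Theorem 3.2

**Part (i).** The means $\mu_0,\dots,\mu_p$ are affinely independent and do not depend on the covariances. Each map $\Sigma_e^{(m)}\mapsto K_m$ is a diffeomorphism, so we may treat the $K_m$ as the generic parameters. Equation (3) gives

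$$(K_m+Q)(\mu_m'-\mu_m)=q-Q\mu_m.\tag{7}$$

Let $T=\{m:\mu_m'\ne\mu_m\}$ and $s=|T|$. If $s=0$, the affine map $z\mapsto q-Qz$ vanishes at $p+1$ affinely independent points, so $(Q,q)=0$.

Now fix $T\neq\emptyset$ and a competing graph $H\in\mathcal G_1$. Given $(Q,q,\mu')$, each $m\in T$ imposes $p$ independent linear equations on $K_m$. Let $d_1$ and $d_2$ be the dimensions of the sets of possible $(Q,q)$ and $\mu'$. The tuples $(K_0,\dots,K_p)$ admitting a solution form a semialgebraic set of codimension at least $ps-d_1-d_2$. It suffices to show that this number is positive.

If $s=p+1$, then $d_1\le p(p+3)/2$. The tuple $\mu'$ is determined by $\mu_0'$ and $W'\in\mathcal M_H$, so $d_2\le2p+|H|$. Hence

$$ps-d_1-d_2\ge|\bar H|-2p>0.$$

If $1\le s\le p$, the unmoved means span an affine subspace whose direction space $L$ has dimension $p-s$. By (7), $QL=0$ and $q$ is determined by $Q$. Thus $d_1\le s(s+1)/2$.

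The tuple $\mu'$ is determined by the affine functions $\beta_j(z)=W'_{j\cdot}(z-\mu'_0)$, since $\beta_j(\mu_m')=1\{j=m\}$. Their values at the unmoved means are prescribed. So each $\beta_j$ is determined by its gradient, which lies in a fixed translate of

$$L^\perp\cap\mathbb R^{\{j\}\cup\operatorname{pa}_H(j)}.$$

Choose a set $J$ of $s$ coordinates onto which $L^\perp$ projects injectively. Then $d_2\le\sum_j|J\cap(\{j\}\cup\operatorname{pa}_H(j))|$, and so

$$ps-d_2\ge\#\{(k,j):k\in J,\ j\ne k,\ k\not\to j\}\ge\binom s2+\frac{3s}2>\frac{s(s+1)}2.$$

For the middle inequality, each pair inside $J$ contributes at least one, and each edge of $\bar H$ meeting $J$ contributes one more. There are at least $3s/2$ such edges.

A finite union over $H$ and $T$ completes the argument. Finally, $\mu'=\mu$ gives $W'=W$ and hence $A'=A$.

**Part (ii).** Mean-shift parameters correspond diffeomorphically to tuples $(\mu_0,W,K_0,\dots,K_p)$. Consider the polynomial or rational map sending such a tuple to

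$$(K_m-K_0,\ K_m\mu_m-K_0\mu_0)_{m\in[p]}.$$

Its domain has dimension exceeding that of its target by $2p-|\bar G|>0$. By the constant rank theorem, a generic parameter shares its image with a different parameter. The two are compatible by Lemma 3.1.

If they had the same $A$, the change of variables $z\mapsto(I-A)z$ would give both the empty graph. This graph lies in $\mathcal G_1$ for $p\ge6$, so part (i) would generically force the two parameters to coincide. ∎

### C Proof of Proposition 3.3

**Part (i).** By (3), a compatible parameter has a common precision matrix $K'$ with $K'\Delta'=\Theta$. Thus $\Theta W'=K'\succ0$.

Conversely, let $W'$ have acyclic support, with $\Theta W'$ symmetric positive definite. Then $W'$ is invertible, so its diagonal entries are nonzero. The mean-shift model with $\mu_0'=0$, $\Delta'=W'^{-1}$ and $K'=\Theta W'$ satisfies (3), and its coefficient matrix is $\mathcal A(W')$.

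Put $M=DW'$. Then $\mathcal A(M)=\mathcal A(W')$, and

$$MB\Sigma_e=D\Theta^{-1}(\Theta W')\Theta^{-\top}D$$

is congruent to $\Theta W'$. This proves (i).

**Part (ii).** Label the genes in the prescribed order. Since the principal minors are nonzero, $\Theta=UL$ with $U$ upper triangular and $L$ lower triangular. The matrix $W'=tL^{-1}U^\top$ is lower triangular, and $\Theta W'=tUU^\top$.

For large $t$ we have $Q=\Theta W'-K\succ0$. Under the corresponding fitness, the survivors are Gaussian with precision $\Theta W'$ and mean contrasts $(K+Q)^{-1}\Theta=W'^{-1}$. The principal minors are generically nonzero because they are nonzero at $A=0$. ∎

### D Proof of Theorem 3.4

Label the nodes in a topological order. Write $\Sigma_e=V\Psi V^\top$, with $V$ unit lower triangular and $\Psi$ diagonal.

For lower triangular $M$, the matrix $V^{-1}MBV$ is lower triangular. Hence $MB\Sigma_e$ is symmetric exactly when $V^{-1}MBV=\operatorname{diag}(\lambda)$ for some $\lambda$. So $\mathcal K_G$ is isomorphic to the solution space of

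$$\ell_{ab}(\lambda):=\sum_{t=a}^bV_{bt}\,\lambda_t\,[V^{-1}(I-A)]_{ta}=0\qquad(a<b\text{ nonadjacent}).$$

Call $g\in[p-1]$ a *gap*, and say that $(a,b)$ *covers* $g$ if $a\le g<b$. Let $\nu$ be the size of a maximum matching between gaps and nonadjacent pairs covering them.

**Upper bound on the rank.** The form $\ell_{ab}$ vanishes on constant vectors. It therefore involves only the differences $\lambda_g-\lambda_{g+1}$ at gaps covered by $(a,b)$. So the system always has rank at most $\nu$.

**The bound is attained.** Take $A=0$ and put $R=V^{-1}$. Then

$$\ell_{ab}=\sum_{t=a}^{b-1}V_{bt}R_{ta}(\lambda_t-\lambda_b).$$

Fix a maximum matching $t\mapsto(a_t,b_t)$. Let $\mathcal F_h$ consist of the forms $\ell_{a_tb_t}$ with $b_t\le h$ and the forms $\lambda_t-\lambda_{b_t}$ with $b_t>h$. This family depends only on the first $h$ rows of $V$. The family $\mathcal F_1$ is independent, because its leading indices $t$ are distinct.

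Suppose $\mathcal F_{h-1}$ is generically independent. Let $J=\{t:b_t=h\}$ and $J'=\{a_t:t\in J\}$. These $a_t$ are distinct and satisfy $a_t\le t<h$. Hence the minor $\det R_{JJ'}$ of a generic unit lower triangular matrix is nonzero, and it depends only on the first $h-1$ rows of $V$.

Choose those rows generically, and set $V_{ht}=1\{t\in J\}$ for $t<h$. The forms with $b_t=h$ are then the image of $(\lambda_t-\lambda_h)_{t\in J}$ under the invertible matrix $R_{JJ'}^\top$. So $\mathcal F_h$ is independent at this $V$, and hence generically.

Taking $h=p$ gives rank $\nu$. Thus $\dim\mathcal K_G=p-\nu$ for generic parameters, and also for $A=0$ with generic $\Sigma_e$.

**The graphical formula.** A set of $r-1$ gaps cuts the order into a layering, and the nonadjacent pairs covering those gaps are exactly the $c$ crossing pairs. The deficiency form of Hall's theorem gives

$$p-1-\nu=\max(r-1-c),$$

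where the maximum is over these layerings. The generic dimension does not depend on the chosen order, and every layering arises from some topological order. Hence $p-\nu=1+\operatorname{def}(G)$.

**Identification.** If the dimension is one, Proposition 3.3 gives uniqueness. Otherwise choose $M\in\mathcal K_G$ not proportional to $I-A$. For small $t\neq0$, the matrix $\mathcal A(I-A+tM)$ is compatible.

If it equaled $A$, then $M=\Lambda(I-A)$ with $\Lambda$ diagonal and $\Lambda\Sigma_e$ symmetric. When $\Sigma_e$ has no zero entry this forces $\Lambda$ to be scalar, a contradiction. Varying $t$ gives a continuum. ∎

### E Proof of Theorem 3.5

**Lemma E.1.** *Let $H\in\mathcal G_2$, and let $H^+$ be obtained by adding any new edge $i\to j$, possibly creating a cycle. There is $\Sigma=I+UU^\top$, with $U\in\mathbb R^{p\times2}$, such that $\mathcal K_{H^+}(0,\Sigma)=\operatorname{span}(I)$.*

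*Proof.* Put $u_i=(1,0)$, $u_j=(0,1)$ and $u_b=(1,\tau_b)$ for all other $b$, with $\tau_b>0$ chosen below. Let $C$ be their Gram matrix, and take $\Sigma=I+\epsilon C$.

Suppose the claim fails along a sequence $\epsilon\downarrow0$. Choose traceless unit-norm kernel elements, and pass to a limit $M$. This limit is symmetric. For every pair $\{a,b\}$ nonadjacent in $H^+$, dividing the corresponding equation by $\epsilon$ gives $(MC)_{ab}=(MC)_{ba}$.

Since $H$ has no two-cycles,

$$M=\operatorname{diag}(\lambda)+x(e_ie_j^\top+e_je_i^\top),$$

with $x=0$ unless $j\to i$ is in $H$. For pairs nonadjacent in $H^+$ and $a,b\notin\{i,j\}$, the equations read

$$\lambda_a=\lambda_b\ \text{ for }\{a,b\},\qquad\lambda_b-\lambda_i=x\tau_b\ \text{ for }\{i,b\},\qquad\lambda_b-\lambda_j=x/\tau_b\ \text{ for }\{j,b\}.$$

If $j\to i$ is in $H$, then $H^+$ and $H$ have the same complement. Choose a cycle in it through $i$, which exists by 2-edge-connectivity. Summing the equations around this cycle gives

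$$x\big[\tau_b-\tau_{b'}+1\{j\text{ is on the cycle}\}(\tau_h^{-1}-\tau_{h'}^{-1})\big]=0.$$

Here $b\ne b'$ are the neighbors of $i$ on the cycle, and $h,h'$ are those of $j$. None of them is $i$ or $j$. The bracket is a nonzero Laurent polynomial, so we may choose $\tau$ to make it nonzero.

Thus $x=0$ in all cases. The complement of $H^+$ is connected, so $\lambda$ is constant. This contradicts $\operatorname{tr}M=0$ and $\|M\|_F=1$. ∎

**Part (i).** Fix $H\in\mathcal G_2$. We show that generically

$$\mathcal K_H=\operatorname{span}(I-A)\ \text{ if }G\subseteq H,\qquad\mathcal K_H=\{0\}\ \text{ otherwise}.\tag{8}$$

Proposition 3.3 then gives the result. It suffices to exhibit one parameter with the stated kernel dimension. Our examples use two factors, so they lie in each covariance family of the theorem.

If $G\subseteq H$, the kernel always contains $I-A$. It is one-dimensional at $A=0$ by Lemma E.1.

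Otherwise, take an edge $i\to j$ of $G$ that is not in $H$, and take $\Sigma$ from the lemma. Put $E=e_je_i^\top$ and $A=tE$, so that $B=I+tE$.

Suppose $\mathcal K_H(tE,\Sigma)\ne\{0\}$ along a sequence $t\to0$. Unit-norm elements of these kernels accumulate only in $\operatorname{span}(I)$. We may therefore rescale them to $I+Y_t$, with $Y_t\in\mathcal M_H$ traceless and $Y_t\to0$. Then

$$\operatorname{sk}\big((Y_t+tE)\Sigma\big)=-t\operatorname{sk}(Y_tE\Sigma)=o(t).$$

By the lemma, $Y\mapsto\operatorname{sk}(Y\Sigma)$ is injective on the traceless matrices of $\mathcal M_{H^+}$. Hence $Y_t+tE=o(t)$. But its $(j,i)$ entry equals $t$, a contradiction.

**Part (ii).** For a DAG $H$, let

$$\mathcal T_H=\{KW^{-1}:K\succ0,\ W\in\mathcal M_H\text{ invertible}\}.$$

Its Zariski closure $\mathcal V_H$ is irreducible, since it has a rational parametrization. Each fiber of this parametrization is isomorphic to a nonempty open subset of a space $\mathcal K_H$ of dimension at least one. Hence

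$$\dim\mathcal V_H\le p(p+3)/2+|H|-1.$$

By (8), equality holds for $H=G\in\mathcal G_2$.

Let $|H|\le|G|$, and suppose that a compatible matrix in $\mathcal M_H$ exists on a positive-measure set of $(A,\Sigma_e)$. Compatibility does not depend on $\alpha$. So every polynomial vanishing on $\mathcal T_H$ vanishes on $\mathcal T_G$, that is, $\mathcal V_G\subseteq\mathcal V_H$. By dimension and irreducibility, $\mathcal V_G=\mathcal V_H$.

Consider the condition that $\Theta M$ is symmetric for some nonzero $M\in\mathcal M_G$. It is Zariski closed and holds on $\mathcal T_G$, so it holds on $\mathcal T_H$. Applying (8) with the roles of $G$ and $H$ exchanged gives $H\subseteq G$. Part (i) then gives $A'=A$ generically.

**Part (iii).** If $\operatorname{def}(G)>0$, apply Theorem 3.4. Otherwise the given layering has $c=r-1$. Choose a topological order refining it, and a matching of all $p-1$ gaps as in Section D.

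Since $p\ge3$, at least $r$ pairs of nodes cross between blocks. So some crossing pair is an edge $e$ of $G$. It covers a gap $g$ between consecutive blocks. Let $f$ be the nonadjacent pair matched to $g$, oriented forward. Put

$$G^+=G+f,\qquad H=G^+-e.$$

Matching $g$ to $e$ shows that $\operatorname{def}(H)=0$. The layering shows that $\operatorname{def}(G^+)\ge1$.

By Section D, we can fix $\Sigma_0$ with $\mathcal K_G(0,\Sigma_0)=\mathcal K_H(0,\Sigma_0)=\operatorname{span}(I)$. Then $\mathcal K_{G^+}(0,\Sigma_0)$ has dimension two, and it contains a matrix $M_0$ whose entry at $e$ is nonzero.

Near $(0,\Sigma_0)$, the dimension of $\mathcal K_{G^+}$ remains two, by Theorem 3.4 and semicontinuity. So $M_0$ extends continuously to $M\in\mathcal K_{G^+}(A,\Sigma_e)$. Define

$$M'=I-A+(A_e/M_e)M,$$

where the subscript denotes the entry at $e$. This matrix lies in $\mathcal K_H$. It is close to $I$, so $M'B\Sigma_e\succ0$. On an open set of parameters with $A_e\ne0$, the matrix $\mathcal A(M')$ is therefore compatible, differs from $A$, and has at most $|G|$ edges.

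**The final assertion.** Sufficiency is part (ii). If the complement is not 2-edge-connected, some bipartition is crossed by at most one nonadjacent pair. Orient the skeleton along an order that lists one side first, and apply (iii) with $r=2$. ∎

### F Proof of Theorem 5.1

Dirac's theorem states that a graph on $v\ge3$ vertices with minimum degree at least $v/2$ is Hamiltonian. Hence every DAG of maximum degree at most $d$ on at least $2d+2$ nodes lies in $\mathcal G_2$.

Let $\epsilon=\|\widehat\Theta-\Theta\|_F$ be small, so that $\widehat N-N=O(\epsilon)$.

**The true graph is kept.** Let $J$ consist of the first $2d+2$ nodes in a topological order. Then

$$N_{JJ}=(I-A_{JJ})^{-1}(\Sigma_e)_{JJ}D_{JJ}^{-1}.$$

By (8), applied to the induced graph $G[J]$, the kernel in Step 1 is generically spanned by $W_{JJ}$. For this seed, the minimizer is therefore $tW_{JJ}+O(\epsilon)$ with $t=\pm\|W_{JJ}\|_F^{-1}$.

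Any $2d+2$ rows of $N_{\cdot J}$ are generically independent. Indeed, at $A=0$ the relevant determinants are nonzero multiples of minors of a generic symmetric matrix.

The row $tW_{j\cdot}$ is feasible in Step 2. Its residual is $O(\epsilon)$, because $WN$ is symmetric and $W_{J,J^c}=0$. The minimizer differs from it by a vector with at most $2d+2$ nonzero entries, so the difference is $O(\epsilon)$. Thus Step 3 keeps $G$.

**The selected fit is correct.** Since $G$ is kept, the minimizer $M\in\mathcal M_H$ in Step 4 satisfies $\operatorname{sk}(MN)=O(\epsilon)$. There are finitely many possible $H$, all in $\mathcal G_2$. For small $\epsilon$, (8) forces $G\subseteq H$ and

$$M=\pm W/\|W\|_F+O(\epsilon).$$

Row normalization and thresholding give the first assertion.

**Part (i).** The product in (5) lies in $[0,1]$. Its sample mean, and hence the transform of $\widehat P_m$, converges in $L^2(du)$ in probability to the transform of $P_m^w$.

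Pass to an almost surely convergent subsequence. Any vague limit of the fitted laws of $e^Z$ has the true Laplace transform on $(0,s_0)^p$. It therefore equals the true law, which has mass one on $(0,\infty)^p$. Hence $\widehat P_m\to P_m^w$ weakly in probability.

The integrands in (6) are bounded and continuous, so the convex objective converges pointwise in probability. Its limit is strictly convex. The limit is minimized when $\theta^\top z+\kappa$ equals the true log density ratio, as one sees by minimizing at each $z$. Pointwise convergence of convex functions to a limit with a unique minimizer implies convergence of minimizers. Thus $\widehat\Theta\to\Theta$ in probability.

**Part (ii).** The statistics in (4) have finite moments of all orders, and $\widehat\Theta$ is a locally smooth function of their sample means. The delta method gives $\widehat\Theta-\Theta=O_P(n^{-1/2})$. Markov's inequality, applied to the $2k$-th moments of the centered sample means, gives $P(\epsilon>\epsilon_0)=O(n^{-k})$. ∎
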